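# The exact limit of preconditioning for orthogonal matching pursuit with random sampling matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying a sampling matrix and its samples by a preconditioner can improve orthogonal matching pursuit (OMP). We determine the largest possible improvement for random matrices, when every $K$-sparse signal must be recovered from noiseless samples in $K$ iterations. Let the $m\times n$ sampling matrix have i.i.d. non-constant entries with all moments finite, and let $m=\lfloor rn\rfloor$ for a fixed $r\in(0,1)$. We prove that the largest $K$ attainable with any preconditioner and any column scaling is $(\kappa(r)+o(1))\sqrt n$ in probability. The function $\kappa$ is explicit and does not depend on the law of the entries, so the result covers the negative exponential matrices of ghost imaging. The upper bound assumes nothing about the coherence, rank or conditioning of the preconditioned matrix. Under the same criterion, the pseudo-inverse preconditioner reaches only $K=o(\sqrt n)$.

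**Keywords:** Compressed sensing, Preconditioning, Orthogonal matching pursuit, Sharp threshold, Ghost imaging

## 1 Introduction

Compressed sensing seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from $m<n$ samples $y_0=\Psi x$. In ghost imaging, $\Psi$ is produced by the optics and is costly to change. One may, however, pass to the system
$$Py_0=P\Psi x$$
for any matrix $P$. An invertible $P$ has no effect on basis pursuit, but it changes the correlations on which a greedy algorithm relies. How many nonzero entries can the best $P$ make recoverable?

Earlier work approaches this question through the mutual coherence $\mu$, the largest absolute correlation between two normalized columns. Elad [1] and Tsiligianni et al. [2] lower $\mu$ iteratively, and Sasmal et al. [3] use semidefinite programming. Tong et al. [4] take $P=\Psi^T(\Psi\Psi^T)^{-1}$ and give a coherence condition under which generalized OMP recovers all $K$-sparse signals in $K$ iterations. With one index per iteration, it reads $\mu<1/(2K-1)$. For Gaussian $\Psi$, the coherence estimate in [5] then guarantees $K$ of order $\sqrt{m/\log n}$.

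These conditions are only sufficient. A matrix with Gram matrix $(1-\mu)I+\mu\mathbf 1\mathbf 1^T$ satisfies the exact recovery condition of Tropp [6] for every $\mu\in[0,1)$. Thus even the exact minimum of the coherence would not, by itself, limit what OMP can recover. Impossibility results such as [7] concern a matrix that has not been optimized.

We determine the recovery limit itself, for i.i.d. matrices with all moments finite and a fixed sampling rate $r$. The contributions are as follows.

1. We prove a deterministic necessary condition for $K$-iteration recovery that applies to every matrix and every column scaling. It is obtained by averaging the exact recovery condition over determinantal random supports.
2. We deduce that no preconditioner exceeds $K=(\kappa(r)+o(1))\sqrt n$, and we show that this value is attained.
3. We show that the preconditioner of [4] falls short of this limit by an unbounded factor.

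Several ingredients come from elsewhere. The identity between determinantal averages and ridge regression is in [8]. Our construction alternates clipping and projection, as in [1, 9], with the correction terms of orthogonal approximate message passing [10]. Graph matrices and free independence were used to solve random semidefinite programs by Potechin and Xu [11] and de la Cerda et al. [12]. Semicircular matrices produced by entrywise nonlinearities appear in [13, 14], and repeated truncation appears in [15].

Section 2 states and proves the results, Section 3 discusses them, and Section 4 concludes.

## 2 Method

### 2.1 Notations

The norms $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ are the spectral norm, the Frobenius norm and the largest absolute entry. We write $\langle X,Y\rangle=\operatorname{tr}X^TY$. The absolute value $|X|$ and the product $X\circ Y$ are entrywise. For $n\times n$ matrices, put
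$$N(X)=\min\{\sqrt n\,\|A\|_{\max}+\|B\|:\ X=A+B\}.$$
If $X$ is symmetric, $A$ and $B$ can be taken symmetric.

Let $\operatorname{clip}_t(x)=\max(-t,\min(x,t))$ and $\operatorname{soft}_t(x)=x-\operatorname{clip}_t(x)$. The matrix $f[X]$ has entries $n^{-1/2}f(\sqrt nX_{ij})$. The matrix $\pi_t(X)$ is obtained by applying $\operatorname{clip}_t$ to the eigenvalues of a symmetric $X$.

The letter $g$ denotes a standard Gaussian variable or vector, and $\varphi$ is the standard normal density. The $n\times n$ matrix $\mathsf G$ has independent standard Gaussian entries. Constants $C$ do not depend on $n$.

**Model.** Fix $r\in(0,1)$ and a non-constant real random variable $\xi$ with all moments finite. The matrix $\Psi$ has $m=\lfloor rn\rfloor$ rows and $n$ columns, and its entries are independent copies of $\xi$. By scaling we assume $\operatorname{Var}\xi=1$. The orthogonal projection onto the row space of $\Psi$ is $Q=\Psi^\dagger\Psi$.

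### 2.2 The preconditioned algorithm

**Algorithm 1** Preconditioned OMP

*Input:* $\Psi$, $y_0$, $K$, a matrix $P$ with $m$ columns, and a positive diagonal matrix $D$.

1. Set $\Phi=P\Psi D$ and $y=Py_0$. Start with an empty support and residual $y$.
2. Add an index whose column has the largest absolute inner product with the residual. Fit $y$ by least squares on the current support and update the residual.
3. Repeat step 2 until the residual vanishes or $K$ indices have been chosen. Return $D$ times the fitted vector.

The algorithm of [4] with one index per iteration corresponds to $P=\Psi^\dagger$ and $D=I$.

Let $K(\Phi)$ be the largest $K<n$ for which OMP with the matrix $\Phi$ recovers every $K$-sparse vector within $K$ iterations, however ties are broken. Define
$$K^*(\Psi)=\max_{P,D}K(P\Psi D).$$

**Lemma 1** (Exact recovery condition [6]). *For $K<n$, we have $K(\Phi)\ge K$ if and only if, for every $|T|\le K$, the submatrix $\Phi_T$ has full column rank and $\|\Phi_T^\dagger\phi_j\|_1<1$ for all columns $\phi_j$ with $j\notin T$.*

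The condition says that the largest correlation with a nonzero vector in the span of $\Phi_T$ occurs only inside $T$. It therefore passes from sets of size $K$ to smaller sets.

### 2.3 The recovery threshold after preconditioning

Define $z>0$ by $\Pr(|g|>z)=r^2$, and put
$$\kappa(r)=\sqrt{\frac{(1+r)\,\bigl(2\varphi(z)-r^2z\bigr)}{r\,z}}. \tag{1}$$

**Theorem 1.** *In the model of Section 2.1,*
$$\frac{K^*(\Psi)}{\sqrt n}\longrightarrow\kappa(r)\quad\text{in probability}.$$
*For fixed $\tau<\kappa(r)$, with probability tending to one, some invertible $P$ gives $K(P\Psi D)\ge\lfloor\tau\sqrt n\rfloor$ both for $D=I$ and for the $D$ that normalizes the columns.*

**Theorem 2.** *In the same model, $\max_DK(\Psi^\dagger\Psi D)/\sqrt n\to0$ in probability.*

**Remark 1.** The matrices $P$ and $D$ may depend on $\Psi$ in any way. The condition of Lemma 1 is also the uniform irrepresentable condition for the Lasso. Theorem 1 therefore gives the limit up to which preconditioning, studied for the Lasso in [16], can enforce that condition on all supports.

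### 2.4 A necessary condition for every preconditioner

Call a symmetric $n\times n$ matrix $H$ a *test matrix* with constant $C_0$ and *level* $\rho\in[1/C_0,C_0]$ if
$$\|H\|\le C_0,\qquad \bigl\||H|-\rho n^{-1/2}\mathbf 1\mathbf 1^T\bigr\|\le C_0,$$
and its principal submatrices satisfy
$$\|H_{JJ}\|\le C_0\sqrt{|J|\log n/n}\quad\text{for all }J. \tag{2}$$

**Proposition 1.** *Fix $C_0,\tau>0$ and $0<\epsilon\le1/4$, and let $n$ be large. Suppose that $K(\Phi D)\ge K:=\lceil\tau\sqrt n\rceil$ for some positive diagonal $D$. Choose $\lambda>0$ so that*
$$\Gamma=\Phi^T(\Phi\Phi^T+\lambda I)^{-1}\Phi$$
*has trace $(1-2\epsilon)K$. Then $\||\Gamma|\|\le2$, and every test matrix with constant $C_0$ and level $\rho$ satisfies*
$$\langle H,\Gamma\rangle\le\Bigl(\frac{\rho}{1-\epsilon}+o(1)\Bigr)\sqrt n. \tag{3}$$
*The $o(1)$ is uniform in $\Phi$, $D$ and $H$.*

*Proof.* The number $\lambda$ exists because $\operatorname{rank}\Phi\ge K$. Rescale $\Phi$ so that $\lambda=1$, and write $D=\operatorname{diag}(1/d_i)$. Let $c(T)$ be $\Phi_T^\dagger\Phi$, padded with zero rows to size $n\times n$. By Lemma 1,
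$$\sum_i d_i|c_{ij}(T)|\le d_j\qquad\text{for all }j\text{ and all }|T|\le K. \tag{4}$$

*Step 1: averaging over supports.* Let $M=C\sqrt{\log n}$, with $C$ large in terms of $C_0$. For $w\in[\epsilon,M]^n$, put $D_w=\operatorname{diag}(w)$ and
$$\Gamma^w=\Phi^T(\Phi D_w\Phi^T+I)^{-1}\Phi,\qquad k(w)=\operatorname{tr}(D_w\Gamma^w).$$
Let $L=D_w^{1/2}\Phi^T\Phi D_w^{1/2}$, and draw $T$ with probability $\det L_{TT}/\det(I+L)$.

Differentiating $\sum_T\det L_{TT}=\det(I+L)$ shows that the padded adjugates of the $L_{TT}$ sum to $\operatorname{adj}(I+L)$. Multiply by $D_w^{1/2}$ on the left and by $D_w^{1/2}\Phi^T\Phi$ on the right. Terms with singular $L_{TT}$ vanish, and we obtain
$$\mathbb E\,c(T)=D_w\Gamma^w.$$

Suppose that $k(w)\le(1-\epsilon)K$. The generating function of $|T|$ is $\det(I+xL)/\det(I+L)$, so $|T|$ is a sum of independent Bernoulli variables with total mean $k(w)$. Hence $\Pr(|T|>K)\le e^{-\epsilon^2K/2}$.

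For $i\in T$ and $j\notin T$, let $\Pi$ project onto the orthogonal complement of the columns in $T\setminus\{i\}$. Then $|c_{ij}(T)|\le\|\Pi\phi_j\|_2/\|\Pi\phi_i\|_2$, which gives
$$\Pr(T)\,c_{ij}(T)^2\le\frac{w_i}{w_j}\Pr\bigl(T\cup\{j\}\setminus\{i\}\bigr).$$
If $j\in T$, column $j$ of $c(T)$ is a coordinate vector. Thus $\mathbb E\,c_{ij}^2\le M/\epsilon$ for all $i,j$. By Cauchy–Schwarz, supports larger than $K$ contribute at most $n^{-2}$ to each entry of $\mathbb E\,c(T)$. Together with (4), this gives
$$w_i|\Gamma^w_{ij}|\le R_{ij}+n^{-2},\qquad R_{ij}\ge0,\qquad\sum_id_iR_{ij}\le d_j. \tag{5}$$
For $w=\mathbf 1$, symmetry lets us replace $R_{ij}$ by $\min(R_{ij},R_{ji})$. The Schur test then gives $\||\Gamma|\|\le2$.

*Step 2: removing the column scaling.* Put $\theta_{ij}=2d_i^2/(d_i^2+d_j^2)$. Since $\theta_{ij}\le\min(2,d_i/d_j)$, (5) implies
$$\sum_i\theta_{ij}w_i|\Gamma^w_{ij}|\le1+2/n\qquad\text{whenever }k(w)\le(1-\epsilon)K. \tag{6}$$
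Let $\tilde H=\theta\circ H$. Since $\theta_{ij}+\theta_{ji}=2$, we have $\langle\tilde H,\Gamma\rangle=\langle H,\Gamma\rangle$.

Take independent exponential variables $E_i$ with rates $d_i^2$. Then $\theta_{ij}=2\Pr(E_i<E_j)$ for $i\ne j$. Off the diagonal, multiplication by $\theta/2$ is therefore an average of triangular truncations, each of norm $O(\log n)$ [17]. Hence $\|\tilde H\|=O(\log n)$, and $\tilde H$ satisfies (2) with an extra factor $O(\log n)$.

Write $[u]=\|u\|_2+n^{-1/4}\|u\|_1$. If $u$ is sorted by magnitude and cut into blocks of size $\lceil\sqrt n\rceil$, the Euclidean norms of the blocks sum to at most $[u]$. Consequently
$$|u^T\tilde Hv|\le n^{-1/4+o(1)}[u][v]\qquad\text{for all }u,v. \tag{7}$$

*Step 3: one weight vector for each column.* Let
$$V=(1-\epsilon)\bigl(\sqrt n\,|H|/\rho-\mathbf 1\mathbf 1^T\bigr),\qquad w^j_i=1+V_{ij}.$$
Then $w^j\in[\epsilon,M]^n$ and $\|V\|=O(\sqrt n)$. Also $|H_{ij}|\le\rho w^j_i/((1-\epsilon)\sqrt n)$.

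The function $k(w)=\operatorname{tr}\bigl(I-(I+\Phi D_w\Phi^T)^{-1}\bigr)$ is concave. Its gradient $q$ at $\mathbf 1$ satisfies $0\le q_i\le\Gamma_{ii}\le1$, so $\|q\|_2^2\le K$. Therefore
$$k(w^j)\le(1-2\epsilon)K+(Vq)_j,\qquad\|Vq\|_2^2=O(nK).$$
Call $j$ *good* if $k(w^j)\le(1-\epsilon)K$. Only $O(\sqrt n)$ indices are not good. By (6) with $w=\mathbf 1$, their columns contribute $O(\sqrt n\,\|H\|_{\max})=O(\sqrt{\log n})$ to $\langle\tilde H,\Gamma\rangle$. For good $j$, (6) gives
$$\sum_i\tilde H_{ij}\Gamma^{w^j}_{ij}\le\frac{\rho\,(1+2/n)}{(1-\epsilon)\sqrt n}. \tag{8}$$
Summing (8) gives the right side of (3). It remains to replace $\Gamma^{w^j}$ by $\Gamma$ in this sum.

*Step 4: the replacement error.* Let $V_j=D_{w^j}-I$. The resolvent identity gives $\Gamma-\Gamma^{w^j}=\Gamma V_j\Gamma^{w^j}$. The error is therefore $\langle\tilde H,\Gamma B\rangle$, where column $j$ of $B$ is column $j$ of $V_j\Gamma^{w^j}$ if $j$ is good, and zero otherwise.

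The matrix $A_j=I+\Gamma^{1/2}V_j\Gamma^{1/2}$ has spectrum in $[\epsilon,M]$, and
$$\Gamma^{w^j}=\Gamma^{1/2}A_j^{-1}\Gamma^{1/2}=\frac1M\sum_{p\ge0}\Gamma^{1/2}\Bigl(I-\frac{A_j}M\Bigr)^p\Gamma^{1/2}=\frac1M\sum_{p\ge0}\Bigl(I-\frac{I+\Gamma V_j}M\Bigr)^p\Gamma .$$
Split $B=B'+B''$ into the terms with $p<p_0$ and $p\ge p_0$, where $p_0=\lceil(\log n)^{3/4}\rceil$. Column $j$ of $\Gamma^{1/2}$ has squared norm $\Gamma_{jj}$, so the first series gives
$$\|B'\|_F\le\frac M\epsilon\sqrt K,\qquad\|B''\|_F\le\frac M\epsilon e^{-\epsilon p_0/M}\sqrt K.$$
Hence $|\langle\tilde H,\Gamma B''\rangle|\le\|\tilde H\|\,\|\Gamma\|_F\|B''\|_F=o(\sqrt n)$.

The second series gives $|B'|\le(I+|\Gamma|)^{p_0}$ entrywise, so $\||B'|\mathbf 1\|_2\le3^{p_0}\sqrt n$. Let $\gamma_l$ and $b_l$ be the rows of $\Gamma$ and $B'$, viewed as vectors. Both $\sum_l[\gamma_l]^2$ and $\sum_l[b_l]^2$ are at most $n^{1/2+o(1)}$. By (7),
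$$|\langle\tilde H,\Gamma B'\rangle|=\Bigl|\sum_l\gamma_l^T\tilde Hb_l\Bigr|\le n^{1/4+o(1)}.$$
This proves (3). ∎

### 2.5 Lemmas on random matrices

We now need a test matrix adapted to $\Psi$ and a preconditioner that meets the resulting bound. The next five lemmas provide the tools.

**Lemma 2** (Standard facts).

(a) *Let $X(g)$ be a locally Lipschitz $n\times n$ matrix function whose derivative grows at most polynomially, and let $\tilde g$ be an independent copy of $g$. For every norm $\mathcal N$,*
$$\mathbb E\,\mathcal N(X-\mathbb EX)\le\tfrac\pi2\,\mathbb E\,\mathcal N(X'(g)\tilde g).$$
*If $X'(g)$ has norm at most $\Lambda$ into the Frobenius norm, then $\mathbb E_{\tilde g}\,\mathcal N(X'(g)\tilde g)\le\Lambda\,\mathbb E\,\mathcal N(\mathsf G)$ for every seminorm $\mathcal N$.*

(b) *A matrix $A$ with independent centered entries satisfies*
$$\mathbb E\|A\|\le C\Bigl(\max_i\bigl(\textstyle\sum_j\mathbb EA_{ij}^2\bigr)^{1/2}+\max_j\bigl(\sum_i\mathbb EA_{ij}^2\bigr)^{1/2}+\bigl(\sum_{i,j}\mathbb EA_{ij}^4\bigr)^{1/4}\Bigr).$$
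*If the entries are also identically distributed and both dimensions are at most $n$, then $(\mathbb E\|A\|^p)^{1/p}\le C_p\sqrt n\,\|A_{11}\|_{L^p}$ for $p\ge4$.*

(c) *There is $u>0$, depending only on $r$ and $\xi$, such that $\sigma_{\min}(\Psi)\ge u\sqrt n$ with probability tending to one.*

(d) *For $0<\eta<1$, one can couple $\xi$ with a variable $f(g)$ of the same mean and variance so that $\|\xi-f(g)\|_{L^4}\le\eta$ and $f$ is $C\eta^{-C}$-Lipschitz.*

*Proof.* Part (a) is the Maurey–Pisier inequality [18], followed by comparison of Gaussian covariances. Part (b) is Latała's theorem [19] with the Hoffmann-Jørgensen inequality [20]. Part (c) is due to Tikhomirov [21].

For (d), write $\xi$ as a monotone function of $g$. Clip this function at height $A$ and average it over windows of width $A^{-8}$. The result is $2A^9$-Lipschitz and has $L^4$ error $O(1/A)$. Then recenter and rescale it. ∎

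A *network* is a multigraph with two ordered terminals, built from the single edge $e$ by series composition $ab$ and parallel composition $a\|b$. Exchanging the terminals gives $a^T$. Put a *row vertex* in the middle of each edge, and call the original vertices *column vertices*.

Let $Z=\Psi-\mathbb E\Psi$, and let $v$ be the number of non-terminal vertices of both kinds. The matrix $M_a$ has zero diagonal and entries
$$(M_a)_{ij}=n^{-(v+1)/2}\sum\prod Z_{lk}.$$
The sum runs over injective labelings of row vertices by rows and of column vertices by columns, with terminals labeled $i,j$. The product runs over adjacent row and column vertices.

Let $(a,b)$ be the number of terminal-preserving isomorphisms from $a$ to $b$, multiplied by $r$ for each row vertex of $a$. Independence gives
$$\mathbb EM_a=0,\qquad n^{-1}\mathbb E\langle M_a,M_b\rangle\to(a,b). \tag{9}$$

**Lemma 3** (Product rules). *The following identities hold up to errors whose entries are $O(1/n)$ off the diagonal and $O(n^{-1/2})$ on it, in every $L^p$.*

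(a) *If none of $a,b_1,\dots,b_l$ is parallel and $b=b_1\|\cdots\|b_l$, then*
$$\sqrt n\,M_a\circ M_b=M_{a\|b}+\sum_s(a,b_s)M_{b\setminus b_s}.$$
*Here the empty composition has all off-diagonal entries equal to $n^{-1/2}$.*

(b) *If none of $a,b_1,\dots,b_l$ is series and $b=b_1\cdots b_l$, then*
$$M_aM_b=M_{ab}+(a^T,b_1)M_{b_2\cdots b_l}+\mathbb 1_{\{a=b_1=e\}}M_b.$$
*Here the empty composition is $I$.*

*Proof.* Expand each product according to which vertices of $a$ and $b$ share a label. On each doubled edge write $Z_{lk}^2=1+(Z_{lk}^2-1)$, and delete the edge when the term $1$ is chosen. All remaining edges carry centered factors.

A sum over $p$ non-isolated and $q$ isolated free vertices is $O(n^{p/2+q})$ in every $L^{2s}$. Indeed, in the $2s$-th moment each non-isolated label must occur in at least two factors. An unshared internal vertex and an isolated shared pair therefore exactly cancel their normalizations.

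Call a *defect* either a shared internal pair that is not isolated, or an internal vertex identified with an outer terminal. Each defect costs a factor $n^{-1/2}$. Note that the neighbors of an isolated vertex belong to both networks, and that every vertex of a network lies on a simple path between its terminals.

(a) Without defects, the shared internal vertices form a union of components of each network with its terminals removed. For $a$ there is only one component. So either nothing is shared, or $a$ is matched isomorphically with some $b_s$.

(b) Consider entry $(i,j)$ with $i\ne j$, and let $k$ be the middle vertex. It is neutral if it is not isolated, and it gains a factor $n^{1/2}$ otherwise.

If $k$ is not isolated, a leading term has no defect. A shared internal vertex would force one along a path to $i$ that avoids $k$. So nothing else is shared, and the term is $M_{ab}$.

If $k$ is isolated, a path from $k$ to $i$ contains a defect, and a leading term has exactly one. When $a$ is parallel it is 2-connected, so this defect is $i$ and all other vertices of $a$ are isolated. Then $a^T$ is matched with the first block $b_1$, which gives the second term. When $a=e$, the defect can also be the row vertex. This forces $b_1=e$ and gives the third term.

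On the diagonal, a term of order one requires $k$ and all shared internal vertices to be isolated. It therefore matches $a^T$ with all of $b$. ∎

For sequences of random matrices, put $\|X\|_*^2=\limsup n^{-1}\mathbb E\|X\|_F^2$, and write $X\simeq Y$ if $\|X-Y\|_*=0$. Let $\mathcal W$ be the closure in this seminorm of the fixed symmetric linear combinations of the $M_a$ with $a$ parallel. Define $\mathcal U$ in the same way with $a$ not parallel.

By (9), the inner product $\langle X,Y\rangle_*=\lim n^{-1}\mathbb E\langle X,Y\rangle$ exists on these spaces, and $I$, $\mathcal U$, $\mathcal W$ are mutually orthogonal. Elements of $\mathcal U$ and $\mathcal W$ have diagonal part $\simeq0$.

**Lemma 4** (Entries and spectra).

(a) *For $U,U'\in\mathcal U$ and a uniformly chosen off-diagonal position, $\sqrt n(U_{ij},U'_{ij})$ converges to a centered Gaussian pair, in law and with second moments.*

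(b) *Let $U\in\mathcal U$ have $\|U\|_*=\sigma>0$. If $f$ is odd and Lipschitz with $\mathbb E\,gf(\sigma g)=0$, then $f[U]\in\mathcal W$.*

(c) *We have $Q-rI\in\mathcal U$. If $W\in\mathcal W$ and $\|W\|_*=\nu$, then*
$$QWQ-r^2W\in\mathcal U,\qquad W\simeq\pi_{2\nu}(W),\qquad QWQ\simeq\pi_{2\sqrt r\,\nu}(QWQ).$$

*Proof.* All the operations are Lipschitz in the Frobenius norm, so it suffices to treat finite combinations.

Lemma 3(a) is the recursion of the Hermite polynomials. It shows that the degree-$k$ Hermite polynomial of variance $\sigma^2$, applied entrywise to $U$, agrees asymptotically off the diagonal with the $k$-fold parallel composition of $U$. These compositions have mean zero, so all moments converge to Gaussian ones. Applying this to linear combinations proves (a). For (b), approximate $f$ in Gaussian $L^2$ by Hermite polynomials of degree at least three.

For (c), write $W=M_w$, extending $M$ multilinearly. Lemma 3(b) gives
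$$WM_{w^k}=M_{w^{k+1}}+\nu^2M_{w^{k-1}}$$
with Frobenius error $O(1)$. By induction, $\|W\|^k\le\|M_{w^k}\|_F+O(1)(1+\|W\|)^{k-2}$. Since $\|M_{w^k}\|_F=O(\sqrt n)$ and $k$ is arbitrary, $\|W\|\le n^{o(1)}$ in every $L^p$. The same holds for $M_e$ by Lemma 2(b).

We may therefore iterate Lemma 3(b). Every polynomial in $W$ and $M_e$ is $\simeq$ a fixed combination of matrices indexed by words in $w$ and $e$. On normalized words, left multiplication by $W$ and $M_e$ acts as
$$\nu(\ell_w+\ell_w^*)\qquad\text{and}\qquad\sqrt r(\ell_e+\ell_e^*)+\ell_e\ell_e^*,$$
where $\ell_w,\ell_e$ are orthogonal creation operators on the full Fock space. Thus $W$ is asymptotically semicircular with variance $\nu^2$, and free from $M_e$ [22, Lecture 7].

The matrix $M_e+rI$ differs negligibly from $Z^TZ/n$. The latter has rank at most $m$, and its Marchenko–Pastur limit has mass $r$ bounded away from zero. Its range projection is thus approximated by polynomials in $M_e$ in every norm $(n^{-1}\mathbb E\operatorname{tr}X^{2p})^{1/2p}$. That projection differs from $Q$ by a matrix of rank at most two. Hence $Q-rI\in\mathcal U$.

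By Hölder's inequality, $QWQ$ is a limit of combinations of words, and its moments converge to those of a semicircular element compressed by a free projection of trace $r$. This compression has norm $2\sqrt r\,\nu$ [22, Lecture 14]. By freeness, the empty word has coefficient $0$ and the word $w$ has coefficient $r^2$. No other word is parallel. ∎

The next lemma turns an average error into a uniform one. Suppose that $\xi$ is a Lipschitz function of $g$, so that $\Psi$ is a function of a Gaussian matrix. Call a symmetric function $X$ of that matrix *regular* if it is $O(n^{-1/2})$-Lipschitz in the Frobenius norm and is equivariant under column permutations of the input.

Regularity is preserved by linear combinations, by $\pi_t$, by $f[\cdot]$ for Lipschitz $f$, and by products $XYX$ with uniformly bounded factors. Define $\hat Q$ by applying $x\mapsto\min(1,|x|/u)$ to the eigenvalues of $(\Psi^T\Psi/n)^{1/2}$. It is regular, since it is a corner of the same function applied to the symmetric dilation of $\Psi/\sqrt n$. By Lemma 2(c), $\hat Q=Q$ with probability tending to one.

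**Lemma 5** (Uniform bounds). *Let $X$ be regular.*

(a) *For some $C_0$, with probability tending to one, $X-\mathbb EX$ has norm at most $C_0$ and satisfies (2).*

(b) *If $X\simeq0$, then $\mathbb EN(X)\to0$.*

(c) *If $X\in\mathcal W$, then $\limsup\mathbb EN(X)\le2\|X\|_*$.*

*Proof.* (a) For a unit vector $v$, Gaussian concentration gives $\Pr(|v^T(X-\mathbb EX)v|>s)\le2e^{-ns^2/C}$. Take a union bound over nets and supports.

(b) Let $R$ be the largest Euclidean row norm of $X$. Exchangeability and concentration give $\mathbb ER\to0$. Fix $\delta>0$ and put $B=\operatorname{soft}_\delta[X]$, so that $\sqrt n\|X-B\|_{\max}\le\delta$.

The derivative of $B$ is that of $X$, restricted to the positions where $|X_{ij}|>\delta/\sqrt n$. Each row and column has at most $nR^2/\delta^2$ such positions. Lemma 2(a), followed by Lemma 2(b) for $\mathsf G$ restricted to these positions, gives
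$$\mathbb E\|B-\mathbb EB\|\le C\,\mathbb E\bigl(R/\delta+\sqrt{R/\delta}\bigr)\to0.$$
The matrix $\mathbb EB\simeq0$ is constant on the diagonal and constant off it, so $N(\mathbb EB)\to0$. Now let $\delta\to0$.

(c) By Lemma 4(c), part (b) applies to $X-\pi_{2\|X\|_*}(X)$. ∎

**Lemma 6** (Correction with reserved rows). *Let $\xi$ be as in Section 2.1, fix $\delta\in(0,1)$, and let $\Psi'$ have $\lfloor\delta n\rfloor$ rows of independent copies of $\xi$. For large $n$ and every deterministic symmetric $B$, there are a number $c\ge0$ and a matrix $X\succeq0$, with range in the row space of $\Psi'$, such that*
$$\mathbb E\|B+X-cI\|_{\max}\le C_\delta\|B\|/\sqrt n.$$
*Both $c$ and $X$ may depend on $\Psi'$.*

*Proof.* We first describe one step, using $2k$ rows with $k=\gamma n\ge n/\log^3n$. Assume $\|B\|=1$, and put $S=I-B\succeq0$. Normalized differences of pairs of rows form a $k\times n$ matrix $Z$ with i.i.d. centered entries of variance one. Set
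$$X=k^{-2}Z^TZ\,S\,Z^TZ.$$
Let $\tilde X$ be the same expression after the entries of $Z$ are approximated as in Lemma 2(d). Lemma 2(b) and Hölder's inequality give $\mathbb E\|X-\tilde X\|\le C\eta\gamma^{-2}$. Choose $\eta$ to be a small multiple of $\gamma^2$, so that this is at most $1/8$. A direct calculation gives
$$\mathbb E\tilde X=S+k^{-1}(\operatorname{tr}S)I+O(1/k)$$
in spectral norm. The derivative of $\tilde X$ has expected norm at most $C\gamma^{-C}/\sqrt n$.

Define $N_s$ like $N$, with an extra factor $s^2$ on the entrywise term. Clipping the entries of $\mathsf G$ at $1/s$ and using Lemma 2(b) shows that $\mathbb EN_s(\mathsf G/\sqrt n)\le Cs$. By Lemma 2(a), a choice $s=\gamma^C/C$ gives $\mathbb EN_s(\tilde X-\mathbb E\tilde X)\le1/8$. With $c=1+k^{-1}\operatorname{tr}S$, we obtain
$$B+X-cI=A+B',\qquad\mathbb E\sqrt n\|A\|_{\max}\le C\gamma^{-C},\qquad\mathbb E\|B'\|\le\tfrac12 .$$

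Repeat this step on the remainder, using $2\lfloor\delta n/(4l^2)\rfloor$ fresh rows at step $l=1,\dots,\lceil\log_2n\rceil$. Fewer than $\delta n$ rows are used. The series $\sum_l(l^2/\delta)^C2^{-l}$ converges, and the last remainder has expected norm at most $1/n$. Summing the steps proves the lemma. ∎

### 2.6 The Gram matrix and the dual certificate

Put
$$\beta=r^2,\qquad\alpha=1-\beta,\qquad\omega=\frac{1-r}r,\qquad h=z\bigl(2\varphi(z)-\beta z\bigr),$$
$$\sigma^2=\frac{\omega\beta}{\alpha h},\qquad\nu^2=\frac{\sigma^2(\alpha\beta-h)}{\beta^2},\qquad t=z\sigma=\frac1{\kappa(r)}.$$
Gaussian integration gives
$$\mathbb E\,g\operatorname{clip}_z(g)=\alpha,\qquad\mathbb E\operatorname{clip}_z(g)^2=\alpha-h,\qquad\mathbb E|\operatorname{soft}_z(g)|=h/z. \tag{10}$$

The following inequality will make our Gram matrix positive semidefinite.

**Lemma 7.** *For every $r\in(0,1)$, we have $2\sqrt r\,\nu\le1/r$.*

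*Proof.* Regard $r$ as a decreasing function of $z$. The claim is equivalent to
$$A(z):=z\,\mathbb E[g-z\mid g>z]\ \ge\ B(z):=\frac{4(1-r^2)}{5+r}.$$
The function $B$ increases. So does $A$, because it is the mean of the density proportional to $e^{-y-y^2/(2z^2)}$ on $y>0$.

The conditional mean $A(z)/z$ decreases. For $z\le0.8$ we therefore have $(5+r)A(z)/z>3.2>4\sqrt{2/\pi}$, while $1-r^2\le z\sqrt{2/\pi}$. For $z\ge2.5$ we have $A(z)>0.806>B(z)$.

For the remaining range, use the grid $0.80,0.85,\dots,2.00,2.10,2.25,2.50$. To within one unit, the successive values of $10^4\bigl(A(z_i)-B(z_{i+1})\bigr)$ are

242, 221, 198, 176, 153, 131, 110, 90, 72, 55, 41, 29, 19, 11, 6, 4, 4, 6, 11, 18, 27, 38, 51, 66, 31, 35, 65.

All are positive, so monotonicity covers every interval. ∎

**Proposition 2.** *For every $\epsilon>0$ there is $C_0$ such that, for large $n$, with probability at least $1-\epsilon$ there are symmetric matrices $G,F,Y,H$ with the following properties.*

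(a) *$G=QGQ\succeq0$ and $N(G-I-F)\le\epsilon$. The matrix $F$ satisfies (2), and $|F_{ij}|\le(t+\epsilon)/\sqrt n$ for $i\ne j$.*

(b) *$QYQ=0$ and $N(Y-I+H)\le\epsilon$. The matrix $H$ is a test matrix with constant $C_0$ and level at most $\kappa(r)+\epsilon$.*

*Proof.* First let $\xi$ be a Lipschitz function of $g$. Start from $U_0=\sigma\omega^{-1/2}(\hat Q/r-I)$, and define regular matrices by
$$W_k=\pi_{2\nu}\Bigl(\frac{\operatorname{clip}_t[U_k]-\alpha U_k}\beta\Bigr),\qquad U_{k+1}=\frac{\hat QW_k\hat Q-\beta W_k+\hat Q/r-I}\alpha .$$

*The norms are constant.* Suppose that $U_k\in\mathcal U$ and $\|U_k\|_*=\sigma$, as holds for $k=0$. By (10) and Lemma 4, the argument of $\pi_{2\nu}$ lies in $\mathcal W$, has norm $\nu$, and is $\simeq W_k$. Thus
$$\operatorname{clip}_t[U_k]\simeq\alpha U_k+\beta W_k. \tag{11}$$
Lemma 4(c) gives $U_{k+1}\in\mathcal U$. For any $W\in\mathcal W$, orthogonality gives $\|QWQ\|_*^2=\langle QWQ,W\rangle_*=\beta\|W\|_*^2$, and hence
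$$\|QWQ-\beta W\|_*^2=\alpha\beta\|W\|_*^2. \tag{12}$$
The matrix in (12) is orthogonal to $Q$ and $I$. Therefore $\alpha^2\|U_{k+1}\|_*^2=\alpha\beta\nu^2+\omega=\alpha^2\sigma^2$.

*The increments vanish.* Let $\delta_k=\|U_{k+1}-U_k\|_*^2$. By (12), $\alpha\delta_{k+1}=\beta\|W_{k+1}-W_k\|_*^2$. Together with (11), this gives
$$\alpha\beta(\delta_k-\delta_{k+1})=\bigl\langle\operatorname{clip}_t[U_{k+1}]-\operatorname{clip}_t[U_k],\ \operatorname{soft}_t[U_{k+1}]-\operatorname{soft}_t[U_k]\bigr\rangle_* .$$
By Lemma 4(a), the right side is an expectation over a Gaussian pair with variances $\sigma^2$, and it is a continuous function of $\delta_k\in[0,4\sigma^2]$. The integrand is nonnegative, and it is positive with positive probability if $\delta_k>0$. Hence $\delta_k\to0$.

*The four matrices.* Fix a large $k$. Put $U=U_{k+1}$ and $\Delta=W_k-W_{k+1}$, and let
$$G=\frac{\hat Q}r+\pi_{1/r}(\hat QW_k\hat Q),\qquad Y=\frac1\omega\Bigl(W_k-\hat QW_k\hat Q+\frac{I-\hat Q}r\Bigr).$$
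When $\hat Q=Q$, we have $G=QGQ\succeq0$ and $QYQ=0$. By Lemmas 4(c) and 7, the truncation in $G$ is negligible in $\|\cdot\|_*$. So $G-I\simeq\alpha U+\beta W_k$, and (11) yields
$$G\simeq I+\operatorname{clip}_t[U]+\beta\Delta,\qquad Y\simeq I-\frac\alpha{\beta\omega}\operatorname{soft}_t[U]+\frac\alpha\omega\Delta .$$

Let $F$ and $H$ be $\operatorname{clip}_t[U]$ and $\frac\alpha{\beta\omega}\operatorname{soft}_t[U]$, each with its expectation subtracted. These expectations are $o(1)$ on the diagonal and, by Lemma 4(a), $o(n^{-1/2})$ off it. By Lemma 5(b, c), the upper limits of $\mathbb EN(G-I-F)$ and $\mathbb EN(Y-I+H)$ are at most a constant depending on $r$ times $\|\Delta\|_*$. This is as small as we wish for large $k$, and Markov's inequality applies.

Lemma 5(a), applied to $F$, $H$ and $|H|$, gives the remaining norm bounds. By (10), the level of $H$ is
$$\sqrt n\,\mathbb E|H_{12}|\longrightarrow\frac{\alpha\sigma h}{\beta\omega z}=\frac1{z\sigma}=\kappa(r).$$

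*General entries.* Couple $\Psi$ entrywise with $\tilde\Psi$ as in Lemma 2(d), and carry out the construction for $\tilde\Psi$. By Lemma 2(b, c), for small $\eta$ the quantity
$$\|Q-\tilde Q\|\le\|\Psi-\tilde\Psi\|/\sigma_{\min}(\Psi) \tag{13}$$
is as small as we wish, with probability as close to one as we wish. The spectral norms of the resulting $\tilde G$ and $\tilde Y$ are bounded in terms of $r$ alone. We may therefore take $G=Q\tilde GQ$ and $Y=\tilde Y-Q\tilde YQ$. ∎

### 2.7 Proofs of Theorems 1 and 2

*Upper bound in Theorem 1.* Fix $\tau>\kappa(r)$ and work on the event of Proposition 2. Suppose that $K(P\Psi D)\ge\tau\sqrt n$, and apply Proposition 1 to $\Phi=P\Psi$.

Since $\Gamma=Q\Gamma Q$, we have $\langle Y,\Gamma\rangle=0$. Since $\Gamma\succeq0$ and $\sum_{i,j}|\Gamma_{ij}|\le2n$, it follows that
$$\operatorname{tr}\Gamma\le\langle H,\Gamma\rangle+\epsilon\,(2\sqrt n+\operatorname{tr}\Gamma).$$
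By (3),
$$(1-\epsilon)(1-2\epsilon)\tau\le\frac{\kappa(r)+\epsilon}{1-\epsilon}+2\epsilon+o(1).$$
This is impossible for all sufficiently small $\epsilon$ and large $n$.

*Lower bound in Theorem 1.* Fix $0<\tau<\kappa(r)$, and choose $\delta>0$ with $\tau<\kappa':=\kappa(r-\delta)$. Proposition 2 for the first $\lfloor(r-\delta)n\rfloor$ rows gives $G=I+F+A+B$, with $\sqrt n\|A\|_{\max}+\|B\|\le\epsilon$. Condition on these rows, and apply Lemma 6 to $B$ with the remaining rows. With probability at least $1-\epsilon-\sqrt\epsilon$,
$$G+X=(1+c)I+F+A',\qquad\sqrt n\|A'\|_{\max}\le\epsilon':=\epsilon+C_\delta\sqrt\epsilon .$$
This matrix is positive semidefinite and has range in the row space of $\Psi$. It therefore equals $\Phi^T\Phi$ with $\Phi=P\Psi$ for a square $P$.

For $|T|\le\tau\sqrt n$, (2) shows that the smallest eigenvalue of $\Phi_T^T\Phi_T$ is at least $1-\tau\epsilon'-o(1)$. For $j\notin T$ we get
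$$\|\Phi_T^\dagger\phi_j\|_1\le\frac{\sqrt{|T|}\,\|\Phi_T^T\phi_j\|_2}{1-\tau\epsilon'-o(1)}\le\frac{\tau(1/\kappa'+\epsilon+\epsilon')}{1-\tau\epsilon'-o(1)}.$$
For small $\epsilon$, this is bounded by a constant less than one, so Lemma 1 applies. The column norms agree up to a factor $1+o(1)$, so normalization preserves the strict inequality. So does a small perturbation that makes $P$ invertible. ∎

*Proof of Theorem 2.* Fix $\tau>0$ and $L>6/\tau$. Take $\hat Q$ from the approximating matrix $\tilde\Psi$, and let $H$ be $\operatorname{soft}_L[\hat Q-rI]$ minus its expectation. Let $\zeta$ be centered Gaussian with variance $r(1-r)$.

By Lemmas 4 and 5(a), with probability tending to one, $H$ is a test matrix whose level tends to $\rho=\mathbb E|\operatorname{soft}_L(\zeta)|>0$. By Lemma 4 and Gaussian concentration,
$$n^{-1}\langle H,\hat Q\rangle\to\mathbb E\,\zeta\operatorname{soft}_L(\zeta)\ge L\rho .$$
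Since $\|H\|_F\le2\sqrt n$, (13) gives $\langle H,Q\rangle\ge L\rho n/2$ with probability as close to one as we wish.

Suppose that $K(QD)\ge K=\lceil\tau\sqrt n\rceil$. In Proposition 1 with $\epsilon=1/4$, we have $\Gamma=KQ/(2m)$. Then (3) gives $\tau L/(4r)\le4/3+o(1)$, which contradicts the choice of $L$. ∎

## 3 Results and discussion

Some values of the threshold (1) are listed below.

| Sampling rate $r$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(r)$ | 0.12 | 0.26 | 0.57 | 1.19 | 2.26 |

They are the same for Gaussian entries, binary mirror patterns and independent negative exponential intensities. After optimal preconditioning, the non-negativity of light intensities costs nothing to first order.

The proof also measures how much a coherence analysis loses. Pairing $Y$ with the Gram matrix of any $P\Psi$ of coherence $\mu$ gives
$$1\le\mu\,\||H|\|+\|H\|_{\max}+\epsilon(1+\mu\sqrt n).$$
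Hence $\mu\ge(1-o(1))/(\kappa(r)\sqrt n)$, and the matrices of Section 2.7 attain this bound asymptotically. Even with the best preconditioner, the test $\mu<1/(2K-1)$ therefore certifies only half of $K^*(\Psi)$.

The theorems concern worst-case signals, noiseless samples, one index per iteration and at most $K$ iterations. If OMP may run a sufficiently large constant multiple of $K$ iterations, the restricted isometry property permits sparsity proportional to $n$ [23]. Simulations with random signals, such as those in [4], also measure a different quantity.

## 4 Conclusion

For i.i.d. sampling matrices with all moments finite and a fixed sampling rate $r$, the best preconditioner lets OMP recover all $K$-sparse signals in $K$ iterations up to $K=(\kappa(r)+o(1))\sqrt n$. No preconditioner or column scaling does better. Turning the matrix into a tight frame with the pseudo-inverse reaches only a vanishing fraction of this limit.

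## References

1. M. Elad, Optimized projections for compressed sensing. *IEEE Trans. Signal Process.* **55**, 5695–5702 (2007)
2. E. Tsiligianni, L. P. Kondi, A. K. Katsaggelos, Preconditioning for underdetermined linear systems with sparse solutions. *IEEE Signal Process. Lett.* **22** (2015)
3. P. Sasmal, P. Theeda, P. Jampana, C. S. Sastry, Nullspace property for optimality of minimum frame angle under invertible linear operators. arXiv:1604.06615
4. Z. Tong, F. Wang, C. Hu, J. Wang, S. Han, Preconditioned generalized orthogonal matching pursuit. *EURASIP J. Adv. Signal Process.* (2020)
5. Z. Tong, J. Wang, S. Han, Preconditioned multiple orthogonal least squares and applications in ghost imaging via sparsity constraint. arXiv:1910.04926
6. J. A. Tropp, Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* **50**, 2231–2242 (2004)
7. H. Rauhut, On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.* **7**, 197–215 (2008)
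8. M. Mutný, M. Dereziński, A. Krause, Convergence analysis of block coordinate algorithms with determinantal sampling. *Proc. AISTATS* (2020)
9. J. A. Tropp, I. S. Dhillon, R. W. Heath, T. Strohmer, Designing structured tight frames via an alternating projection method. *IEEE Trans. Inf. Theory* **51**, 188–209 (2005)
10. J. Ma, L. Ping, Orthogonal AMP. *IEEE Access* **5**, 2020–2033 (2017)
11. A. Potechin, J. Xu, Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064
12. S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu, Sharp phase transition for ellipsoid fitting. arXiv:2608.12415
13. X. Cheng, A. Singer, The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2** (2013)
14. R. Speicher, A. Wendel, Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943
15. Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* **56**, 3491–3501 (2010)
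16. J. Jia, K. Rohe, Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* **9**, 1150–1172 (2015)
17. S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications. *Studia Math.* **34** (1970)
18. G. Pisier, Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241 (1986)
19. R. Latała, Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* **133**, 1273–1282 (2005)
20. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chapter 6
21. K. Tikhomirov, The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* **212**, 289–314 (2016)
22. A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006)
23. T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* **57**, 6215–6221 (2011)
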